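\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{myclaim}{Claim}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rord}{\rho_{\mathrm{ord}}}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}
\newcommand{\rub}{\rho_{\mathrm{ub}}}

\begin{document}\sloppy

\title{A Square-Root Law for Ordered Optimality in Multi-Layered Assignment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Ordered Optimality}
\institute{}
\maketitle

\begin{abstract}
In a multi-layered assignment problem, each of $n$ agents ranks items in $\ell$ {\em layers}, which stand for different criteria or states of the world. An assignment that is pareto optimal in even two layers may not exist. Steindl and Zehavi therefore proposed weaker notions, among them {\em $(k,\alpha)$-ordered optimality}: every cyclic exchange among $k$ agents should hurt some participant in each of at least $\alpha$ layers. We ask how large the fraction $\alpha/\ell$ can be if such an assignment, serving all the agents, is to exist for all preferences.

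We assume that each agent accepts the same set of at most $d\le n$ items in every layer, and that all the agents can be served. For $2\le k\le n/64$, we prove that the answer is $1/d+\sqrt{k/(nd)}$, up to a factor polylogarithmic in $d$. Thus, for exchanges among a constant fraction of the agents, the barrier $1/d$ of the Condorcet paradox is replaced by roughly $1/\sqrt d$. The guarantee is attained by a deterministic polynomial-time auction, and it covers all reallocations of at least $k$ agents, not only single cycles. In contrast, if a group may use different exchanges in different layers, then for $2\le k\le d/2$ the best fraction is between $1/d$ and $\OO(\log^3 d/d)$.
\end{abstract}

\section{Introduction}

In an assignment problem, agents rank items, and each agent is to receive at most one item. The basic requirement is {\em pareto optimality}: no reallocation should help some agents while hurting none. When every agent has one preference list, this requirement can always be met, for instance by letting the agents choose in turn~\cite{AS}.

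The situation changes when every agent has several lists, called {\em layers}. A layer may be a criterion, such as the rent or the location of a house, or a scenario that is unknown when the items are allocated. Chen et al.~\cite{CNS} introduced layers for \textsc{Stable Marriage}. Steindl and Zehavi~\cite{SZ1} introduced them for assignments, and called an assignment {\em $\alpha$-globally optimal} if it is pareto optimal in $\alpha$ of the $\ell$ layers. The model is closely related to the joint probability model of Aziz et al.~\cite{AHR}. Globally optimal assignments need not exist, and deciding their existence is \textsf{NP}-hard already for $\alpha=\ell=2$~\cite{AHR,SZ1}.

Our starting point is the subsequent paper of Steindl and Zehavi~\cite{SZ2}, in which the $\alpha$ layers are allowed to depend on the agents who wish to trade. An assignment is {\em $(k,\alpha)$-optimal} if every group of $k$ agents has $\alpha$ layers in which it forms no trading cycle, and {\em $(k,\alpha)$-upper-bounded optimal} if this holds for all groups of at most $k$ agents. They studied the parameterized complexity of verifying these properties. They also pointed out that a group which needs different cycles in different layers has no single way to improve its situation. This led them to propose {\em $(k,\alpha)$-ordered optimality}, which only excludes a single cycle of $k$ agents that is beneficial in $\ell-\alpha+1$ layers. They left its study for future work.

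One purpose of weakening a notion of optimality is to make it attainable. We therefore ask:
\begin{quote}
\em For which fractions $\alpha/\ell$ does an optimal assignment exist whatever the preferences are, and can it be found efficiently?
\end{quote}
We are not aware of an earlier guarantee for these notions beyond $\alpha=1$.

Voting theory suggests a pessimistic answer. The layers of one agent behave like voters over its $d$ acceptable items. Some item is ranked first in a $1/d$ fraction of the layers. On the other hand, in a Condorcet cycle every item is beaten by another one in all but a $1/d$ fraction of them. This is the classical threshold for supermajority rules~\cite{Gre,Nak}. We show that it is the right answer for upper-bounded optimality, but that for large exchanges ordered optimality admits an almost quadratically better one.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.8}
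\begin{tabular}{l|c|c|c}
Notion & Group size & Always attainable & Upper bound\\
\hline
upper-bounded\, & $2\le k\le n$ & $\frac1d$ (L.~\ref{lem:dictator}) & $\frac1d$ (C.~\ref{cor:ub})\\
optimal & $2\le k\le \frac d2$ & $\frac1d$ (L.~\ref{lem:dictator}) & $\OO\big(\frac{\log^3 d}{d}\big)$ (T.~\ref{thm:unordered})\\
ordered & \,$2\le k\le \frac n{64}$\, & \,$\Omega\Big(\frac1d+\frac{1}{\log d}\sqrt{\frac{k}{nd}}\Big)$ (C.~\ref{cor:lower})\, & \,$\OO\Big(\frac{\log d}{d}+\sqrt{\frac{k\log d}{nd}}\Big)$ (T.~\ref{thm:ordered})
\end{tabular}
\medskip
\caption{The largest fraction $\alpha/\ell$ that can be guaranteed by an assignment serving all $n$ agents, when such an assignment exists and each agent accepts the same set of at most $d$ items in every layer ($2\le d\le n$).}
\label{tab:results}
\end{table}

\smallskip
\noindent\textbf{Our Contributions.}
Throughout, each agent accepts the same set of at most $d\le n$ items in all the layers, and all the agents can be served. We insist on serving them all, since the empty assignment has no trading cycles. The rankings are arbitrary, and so is the number of layers. Table~\ref{tab:results} lists the results. None of them relies on a complexity assumption.

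\smallskip
\noindent\textbf{Existence in Polynomial Time.}
Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial-time algorithm. Given $\alpha=\delta\ell$, it finds an assignment such that every reallocation that is a pareto improvement in more than $\ell-\alpha$ layers moves only
\[
\OO\big(n\cdot\delta^2d\,\log^2(2+\delta d)\big)
\]
agents. For example, there is a constant $c$ such that whenever $\ell\ge c\sqrt d\log d$, we can ensure that a reallocation that is an improvement in all layers but one concerns at most one percent of the agents, however large the market is. Excluding all such reallocations may require more than $d$ layers. The algorithm exists although verifying ordered optimality is \textsf{coNP}-hard, as follows from the one-layer reduction in~\cite{SZ2}.

The algorithm is an ascending auction in the style of Demange et al.~\cite{DGS} and Bertsekas~\cite{Ber}. The difficulty is that an agent has no utility to maximize, since the relation ``better in almost all layers'' has cycles. Instead, a bid consists of an item and a small weight on the layers. Consider a move away from this item that the agent approves in almost all layers. The bid ensures that the move cannot lower the price by much, and that, unless it raises the price, it fails in layers of substantial weight. We keep the weights of all the agents spread evenly over the layers. Then, up to logarithmic factors, a widely approved reallocation has only $\delta n$ moves that do not raise the price, and each of them pays for only $\delta d$ moves that do. The core of the proof shows that a bid exists at all prices. It combines the minimax theorem with a sampling argument of the kind used for $\varepsilon$-nets~\cite{HW}.

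\smallskip
\noindent\textbf{Non-Existence.}
For all $2\le k\le n/64$ and $2\le d\le n$, we prove that the resulting guarantee for ordered optimality is best possible up to a factor $\OO(\log^{3/2}d)$ (Theorem~\ref{thm:ordered}). We use a random construction in which every assignment admits a cycle of exactly $k$ agents that is beneficial in all layers but one. We then prove that, for $2\le k\le d/2$, $(k,\alpha)$-optimality cannot be guaranteed for more than an $\OO(\log^3d/d)$ fraction of the layers (Theorem~\ref{thm:unordered}). So, for $d=n$ and $k=\lfloor n/64\rfloor$, the best fraction is about $1/\sqrt n$ for the ordered notion and about $1/n$ for the unordered one.

\section{Preliminaries}
\label{sec:prelim}

We write $[t]=\{1,\ldots,t\}$. For a vector $\lambda\in\mathbb{R}^{\ell}$ and $F\subseteq[\ell]$, we write $\lambda(F)=\sum_{j\in F}\lambda(j)$. All constants hidden in asymptotic notation are absolute.

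\subsection{Multi-Layered Assignments}

An instance consists of a set $A$ of agents, a set $I$ of items, and $\ell$ layers. Each agent $a$ has a set $I_a\subseteq I$ of {\em acceptable} items and, in each layer, a linear order on $I_a$. It prefers every acceptable item to having no item. An {\em assignment} $p$ gives distinct acceptable items to some of the agents, and we call $a$ the {\em holder} of $p(a)$. The assignment is {\em full} if every agent holds an item.

\begin{definition}
For $d\le n$, an {\em $(n,d)$-instance} is an instance with $n$ agents that has a full assignment and satisfies $|I_a|\le d$ for every agent $a$.
\end{definition}

As far as trading cycles are concerned, the conditions that $d\le n$ and that a full assignment exists lose nothing. One may first restrict the instance to the agents and items matched by an assignment of maximum size; then $n$ is the number of allocated items.

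An assignment $q\ne p$ {\em pareto dominates} $p$ in a layer if, in that layer, every agent on which they differ prefers its outcome in $q$. A {\em move} of agent $a$ is a pair $(x,y)$ of distinct items of $I_a$. Its {\em failure set} is
\[
F_a(x,y)=\{j\in[\ell] \mid a \text{ prefers $x$ to $y$ in layer } j\}.
\]
For full assignments $p\neq q$, let $F(p,q)$ be the union of the sets $F_a(p(a),q(a))$ over all agents with $p(a)\ne q(a)$. Then $q$ pareto dominates $p$ exactly in the layers outside $F(p,q)$. Note that only a full assignment can pareto dominate a full assignment.

\subsection{Concepts of Optimality}

For $k\ge2$, a {\em $k$-exchange} of $p$ is a cyclic sequence of $k$ distinct holders, each of whom receives the item of the next one. It is a {\em trading cycle} in a layer if all of them prefer their new items in that layer. Otherwise, it {\em fails} in that layer. A set $K\subseteq A$ {\em admits a trading cycle} in a layer if some trading cycle of that layer has agent set exactly $K$. An agent has a {\em self loop} in a layer if it prefers an unallocated item to its outcome. The following notions are due to Steindl and Zehavi~\cite{SZ2}.

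\begin{definition}
Let $k\ge2$ and $\alpha\in[\ell]$. An assignment is
\begin{enumerate}
\item {\em $(k,\alpha)$-optimal} if every set of $k$ agents has at least $\alpha$ layers in which it admits no trading cycle;
\item {\em $(k,\alpha)$-upper-bounded optimal} if it is $(k',\alpha)$-optimal for all $2\le k'\le k$, and every agent has at least $\alpha$ layers with no self loop;
\item {\em $(k,\alpha)$-ordered optimal} if every $k$-exchange fails in at least $\alpha$ layers.\footnote{This follows the explanation in the conclusion of~\cite{SZ2}, that one trade should not be beneficial in $\ell-\alpha+1$ layers. The displayed definition there can also be read as asking only for $\alpha$ layers with no trading cycle common to all of them. Under that reading, pareto optimality in a single layer would suffice for every $\alpha$.}
\end{enumerate}
\end{definition}

\begin{definition}
The {\em threshold} $\rord(n,d,k)$ is the supremum of all $\rho\in(0,1]$ such that, for every $\ell$, every $(n,d)$-instance with $\ell$ layers has a full $(k,\lceil\rho\ell\rceil)$-ordered optimal assignment. The thresholds $\ropt(n,d,k)$ and $\rub(n,d,k)$ are defined in the same way for optimality and upper-bounded optimality.
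\end{definition}

\section{Properties of the Thresholds}
\label{sec:properties}

The definitions give $\rub\le\ropt\le\rord$. To bound a threshold from above, it suffices to construct an instance with {\em at most} $n$ agents, since we can add agents that accept only a private item. We first show that the bound $1/d$ from voting theory carries over to assignments.

\begin{lemma}\label{lem:dictator}
Given an $(n,d)$-instance, one can compute in polynomial time a full assignment $p$ that is $(k,\lceil\ell/d\rceil)$-upper-bounded optimal for every $k\ge 2$, and satisfies $|F(p,q)|\ge\ell/d$ for every full assignment $q\ne p$.
\end{lemma}
\begin{proof}
Process the agents in a fixed order. In the turn of $a$, use bipartite matching to compute the set $S_a$ of items that $a$ holds in some full assignment extending the earlier choices. Give $a$ an item that is its favorite in $S_a$ in at least $\ell/d$ layers, and let $L_a$ be the set of these layers.

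If $a$ is the first agent on which a full assignment $q$ differs from $p$, then $q(a)\in S_a$, so $L_a\subseteq F(p,q)$. In particular, in the layers of $L_a$, the agent $a$ has no self loop, and no set whose first agent is $a$ admits a trading cycle.\qed
\end{proof}

The next construction will be used twice. Let $(B_j)_{j\in\ZZ_\ell}$, where $\ell\ge2$, be disjoint sets of items, called {\em blocks}, each with a fixed internal order. Index the layers by $\ZZ_\ell$. In layer $j$, a {\em forward} agent and a {\em backward} agent rank the blocks, from best to worst, as
\[
B_j>B_{j-1}>\cdots>B_{j+1}
\qquad\text{and}\qquad
B_{j+1}>B_{j+2}>\cdots>B_{j},
\]
respectively. A move of a forward agent from $B_j$ to $B_{j+1}$ fails only in layer $j$. So does a move of a backward agent from $B_{j+1}$ to $B_j$.

\begin{lemma}\label{lem:circle}
If $2\le k\le d\le n$, then $\rord(n,d,k)\le(k-1)/d$.
\end{lemma}
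\begin{proof}
Take $\ell=d$, the item set $\ZZ_d$, and the blocks $B_j=\{j\}$. There is one backward agent and there are $d-1$ forward agents. Suppose that the backward agent holds $x$ in a full assignment. Let it receive $x-k+1$, and let the holder of each $y\in\{x-k+1,\ldots,x-1\}$ receive $y+1$. This $k$-exchange fails only in the layers $x-k+1,\ldots,x-1$.\qed
\end{proof}

Combining Lemma~\ref{lem:dictator} with the case $k=2$ of Lemma~\ref{lem:circle} settles one of the thresholds.

\begin{corollary}\label{cor:ub}
If $2\le k\le n$ and $2\le d\le n$, then $\rub(n,d,k)=1/d$.
\end{corollary}

\section{Existence in Polynomial Time}
\label{sec:algorithm}

In this section, we prove the main result and derive the lower bound on $\rord$.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a deterministic polynomial-time algorithm that, given an $(n,d)$-instance and $\alpha\in[\ell]$, computes a full assignment $p$ with the following property. Every assignment that pareto dominates $p$ in more than $\ell-\alpha$ layers differs from $p$ on at most
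\[
C\cdot nd\,\Big(\frac{\alpha}{\ell}\Big)^2\ln^2\Big(2+\frac{\alpha d}{\ell}\Big)
\]
agents.
\end{theorem}
\begin{proof}
Let $D=\alpha d/\ell$, so the claimed bound is $Cn(\alpha/\ell)D\ln^2(2+D)$. If $D\le1$, we return the assignment of Lemma~\ref{lem:dictator}, which no assignment pareto dominates in more than $\ell-\alpha$ layers. If $D>1$ and $\ell<16\alpha$, the bound is at least $n$ for $C\ge16$, and any full assignment will do. So assume that $D>1$ and $\ell\ge16\alpha$, and set
\[
h=\lceil256D\ln(eD)\rceil,\qquad w=\lceil2\ln(2h)\rceil.
\]
Call a move $(x,y)$ of an agent $a$ {\em attractive} if $|F_a(x,y)|<\alpha$.

\smallskip
\noindent\textbf{Bids.}
Let $\pi:I\to\ZZ$ assign {\em prices} to the items, and let $J_0\subseteq[\ell]$. A {\em bid} of $a$ with respect to $\pi$ and $J_0$ is a pair $(x,\lambda)$, where $x\in I_a$ and $\lambda\in\mathbb{R}_{\ge0}^{\ell}$, that satisfies the following.
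\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item $\pi(x)\le\min_{y\in I_a}\pi(y)+d-1$.
\item Every attractive move $(x,y)$ of $a$ has $\pi(y)>\pi(x)-h$.
\item Every attractive move $(x,y)$ of $a$ with $\pi(y)\le\pi(x)+1$ has $\lambda(F_a(x,y))\ge1$.
\item $\lambda$ vanishes outside $J_0$, $\lambda([\ell])\le w$, and $\lambda(j)\le4wd/\ell$ for every $j$.
\end{enumerate}

\begin{myclaim}\label{claim:bid}
If $|J_0|\ge\ell/2$, then every agent has a bid with respect to $\pi$ and $J_0$, and a bid can be found in polynomial time.
\end{myclaim}
\begin{proof}
For a fixed item $x$, conditions (B1) and (B2) can be checked directly, and (B3) and (B4) form a linear program in $\lambda$. So it suffices to prove existence. Suppose that $a$ has no bid, and write $F$ for $F_a$. We will find a cycle of moves of $a$ and a layer in which none of them fails. This is impossible, since each layer is a linear order.

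\smallskip
\noindent{\em Step 1: A closed set of cheap items.}
Let $P$ be the smallest integer such that $P\ge\min_{y\in I_a}\pi(y)$ and no item of $I_a$ has price $P+1$. Let $W=\{x\in I_a\mid\pi(x)\le P\}$. Every integer between the minimum price and $P$ is the price of an item of $I_a$, so all the items of $W$ satisfy (B1). Moreover, if $x\in W$, $y\in I_a$ and $\pi(y)\le\pi(x)+1$, then $y\in W$.

Call $x\in W$ {\em steep} if it violates (B2), and {\em flat} otherwise. For a flat item $x$, let $Y_x\subseteq W$ be the set of items $y$ such that $(x,y)$ is attractive and $\pi(y)\le\pi(x)+1$. This set is nonempty, as otherwise $(x,0)$ would be a bid. Fix a {\em default move} $(x,y)$ for every $x\in W$. If $x$ is steep, take an attractive move with $\pi(y)\le\pi(x)-h$. If $x$ is flat, take any $y\in Y_x$. In both cases, the move is attractive and $y\in W$.

\smallskip
\noindent{\em Step 2: Duality.}
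Let $x$ be flat. The vectors satisfying (B4) form a nonempty polytope, and none of them satisfies (B3). By the minimax theorem, there is a probability distribution $\mu_x$ on $Y_x$ such that, writing $f_x(j)=\Pr_{y\sim\mu_x}[j\in F(x,y)]$, we have
\begin{equation}\label{eq:dual}
\sum_{j}\lambda(j)f_x(j)<1\qquad\text{for every $\lambda$ satisfying (B4).}
\end{equation}
Fewer than $\ell/(4d)$ layers $j\in J_0$ have $f_x(j)\ge1/w$. Otherwise, spreading the weight $w$ evenly over them would satisfy (B4) and contradict~\eqref{eq:dual}. Remove these layers from $J_0$, for all of the at most $d$ flat items. The remaining set $J$ has $|J|\ge\ell/4$, and every flat item $x$ satisfies
\begin{equation}\label{eq:light}
f_x(j)<1/w\ \text{ for all } j\in J,\qquad\text{and}\qquad\frac1{|J|}\sum_{j\in J}f_x(j)\le\frac{4\alpha}{\ell}.
\end{equation}
The second inequality holds because $\sum_j f_x(j)$ is the expected size of the failure set of an attractive move.

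\smallskip
\noindent{\em Step 3: Sampling.}
Let $\theta=\lfloor\ell/(16\alpha)\rfloor\ge1$, and note that $\theta\ge\ell/(32\alpha)=d/(32D)$. Draw layers $j_1,\ldots,j_\theta$ from $J$ uniformly and independently. Call a flat item $x$ {\em stuck} if $F(x,y)$ contains a sampled layer for every $y\in Y_x$. We show that, with positive probability, both of the following hold.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item At most $d/h$ items are stuck.
\item For every set of at most $2d/h$ default moves, there is a sampled layer in which none of them fails.
\end{enumerate}

If $x$ is stuck, then $\sum_if_x(j_i)\ge1$. Using~\eqref{eq:light} and $e^z\le1+2z$ for $z\in[0,1]$, we get
\[
\Pr[x\text{ is stuck}]\le e^{-w}\prod_{i=1}^{\theta}\mathbb{E}\big[e^{wf_x(j_i)}\big]\le\exp\Big(-w+\frac{8w\alpha\theta}{\ell}\Big)\le e^{-w/2}\le\frac1{2h}.
\]
By Markov's inequality, (S1) is violated with probability at most $1/2$.

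Let $\gamma=2d/h$. If $\gamma<1$, then (S2) is trivial. Otherwise $1\le\gamma\le d$, and the number of sets of at most $\gamma$ default moves is at most
\[
(ed/\gamma)^\gamma=(eh/2)^\gamma\le(eD)^{6\gamma},
\]
where we used $h\le257D^2$. The failure sets of the moves in one such set cover at most a fraction $4\gamma\alpha/\ell=8D/h\le e^{-3}$ of $J$. Since $\theta\ge\gamma h/(64D)\ge4\gamma\ln(eD)$, they cover the entire sample with probability at most $(eD)^{-12\gamma}$. Hence (S2) is violated with probability at most $(eD)^{-6\gamma}<1/2$.

\smallskip
\noindent{\em Step 4: The cycle.}
Fix a sample satisfying (S1) and (S2). For every flat item $x$ that is not stuck, select a move $(x,y)$ with $y\in Y_x$ that fails in no sampled layer. For every steep or stuck item, select its default move. We have selected one move out of each item of $W$, and all of them stay in $W$. So they contain a cycle, whose length is at most $d$.

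Along this cycle, each move raises the price by at most $1$, and each move out of a steep item lowers it by at least $h$. Thus, the cycle contains at most $d/h$ steep items. By (S1), it contains at most $d/h$ stuck items. By (S2), there is a sampled layer in which none of the default moves of these items fails. The other moves of the cycle fail in no sampled layer, which gives the contradiction.\qed
\end{proof}

\noindent\textbf{The auction.}
Algorithm~\ref{alg:auction} maintains an assignment $p$, prices $\pi$, and a vector $\lambda_a$ for each agent. The {\em load} of layer $j$ is $\sum_{a\in A}\lambda_a(j)$. By (B4), the loads always sum to at most $nw$. Hence the set $J_0$ in the algorithm has at least $\ell/2$ layers, and Claim~\ref{claim:bid} applies in every iteration. An allocated item stays allocated, and an unallocated item has price $0$.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
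\DontPrintSemicolon
\Input{An $(n,d)$-instance and $\alpha$, with $\ell/d<\alpha\le\ell/16$}
\Output{A full assignment}
\BlankLine
$p\leftarrow$ the empty assignment; $\pi\leftarrow0$; $\lambda_a\leftarrow0$ for all $a\in A$\;
\While{some agent $a$ holds no item}{
  $J_0\leftarrow$ the layers of load at most $2nw/\ell$\;
  $(x,\lambda)\leftarrow$ a bid of $a$ with respect to $\pi$ and $J_0$\;
  \If{$x$ has a holder $a'$}{
    take $x$ away from $a'$; $\lambda_{a'}\leftarrow0$\;
  }
  $p(a)\leftarrow x$; $\lambda_a\leftarrow\lambda$; $\pi(x)\leftarrow\pi(x)+1$\;
}
\KwRet{$p$}\;
\caption{The auction of Theorem~\ref{thm:main}.}
\label{alg:auction}
\end{algorithm}

\begin{myclaim}\label{claim:invariant}
After every iteration, each layer has load at most $6nw/\ell$, and each holder $a$, with $x=p(a)$, satisfies the following.
\begin{enumerate}[label={\rm(I\arabic*)},leftmargin=*]
\item $\pi(x)\le\pi(y)+d$ for every $y\in I_a$.
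\item Every attractive move $(x,y)$ of $a$ has $\pi(y)\ge\pi(x)-h$.
\item Every attractive move $(x,y)$ of $a$ with $\pi(y)\le\pi(x)$ has $\lambda_a(F_a(x,y))\ge1$.
\end{enumerate}
\end{myclaim}
\begin{proof}
A load increases only when it is at most $2nw/\ell$, and then by at most $4wd/\ell\le4nw/\ell$. Just after $a$ obtains $x$ and $\pi(x)$ is incremented, (I1)--(I3) follow from (B1)--(B3), since prices are integers. As long as $a$ keeps $x$, both $\pi(x)$ and $\lambda_a$ stay fixed, and the other prices do not decrease. This preserves all three properties.\qed
\end{proof}

\begin{myclaim}\label{claim:time}
Algorithm~\ref{alg:auction} stops after at most $n^2d$ iterations.
\end{myclaim}
\begin{proof}
Fix a full assignment $p_0$, and consider an iteration in which $a$ bids. Let $x_1=p_0(a)$, and as long as $x_i$ has a holder $a_i$ in $p$, let $x_{i+1}=p_0(a_i)$. Both $p$ and $p_0$ are injective and $a$ holds nothing, so no agent repeats. Hence the sequence reaches an unallocated item $x_t$ with $t\le n$. We have $\pi(x_t)=0$, and $\pi(x_i)\le\pi(x_{i+1})+d$ by (I1), so $\pi(x_1)\le(n-1)d$. By (B1), the new price of the item obtained by $a$ is at most $nd$. At most $n$ items ever have a positive price, and every iteration raises one price by $1$.\qed
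\end{proof}

\noindent\textbf{Bounding an improvement.}
Let $p$ and $\pi$ be the final assignment and prices, and let $q$ pareto dominate $p$ in more than $\ell-\alpha$ layers. Then $q$ is full and $Z=F(p,q)$ has size less than $\alpha$. So $(p(a),q(a))$ is an attractive move whenever $p(a)\ne q(a)$. Split these agents into the set $K^+$ of those with $\pi(q(a))>\pi(p(a))$ and the set $K^-$ of the others. By (I3) and the bound on the loads,
\[
|K^-|\le\sum_{a\in K^-}\lambda_a(Z)\le\alpha\cdot\frac{6nw}{\ell}.
\]
Prices are non-negative, and $p$ allocates every item of positive price. Together with (I2), this gives
\[
0\ge\sum_{a\in A}\big(\pi(q(a))-\pi(p(a))\big)\ge|K^+|-h|K^-|.
\]
Therefore, $|K^+|+|K^-|\le6(h+1)w\cdot n\alpha/\ell=\OO\big(n(\alpha/\ell)D\ln^2(2+D)\big)$.\qed
\end{proof}

\begin{corollary}\label{cor:lower}
There is a constant $c>0$ such that, for all $2\le k\le n$ and $2\le d\le n$,
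\[
\rord(n,d,k)\ge\max\Big\{\frac1d,\ \frac{c}{\ln d}\sqrt{\frac{k}{nd}}\Big\}.
\]
A full assignment attaining this bound can be computed in polynomial time.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:dictator} gives the first term. Let $\rho$ be the second term and $\alpha=\lceil\rho\ell\rceil$. If $\alpha=1$, use Lemma~\ref{lem:dictator} again. Otherwise $\alpha\le2\rho\ell$. Since $\ln(2+d)\le2\ln d$, the bound of Theorem~\ref{thm:main} is at most $16Cc^2k$, which is less than $k$ for small $c$. A $k$-exchange changes the items of $k$ agents, so it fails in at least $\alpha$ layers.\qed
\end{proof}

\section{Non-Existence of Ordered Optimal Assignments}
\label{sec:ordered}

We now show that Corollary~\ref{cor:lower} is nearly tight. The analysis of the auction tells us what to look for: many moves that fail in the same layer, each followed by a long run of moves that never fail.

\begin{lemma}\label{lem:construction}
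There is a constant $C_0$ for which the following holds. Let $d\ge2$ and $r=\lceil C_0\ln d\rceil$. Let $R\ge1$, $s\ge8$ and $k$ be integers with
\[
s^2r\le k\qquad\text{and}\qquad6Rs^2r\le d.
\]
Then there is an instance with at most $64kR$ agents, lists of length at most $d$, and $Rs$ layers, that has a full assignment, and in which every full assignment has a $k$-exchange that fails in at most one layer.
\end{lemma}
\begin{proof}
Let $u=\lceil k/(8s)\rceil$ and $g=32u$. Since $k\ge8s$, we have $k/(8s)\le u\le k/(4s)$.

\smallskip
\noindent\textbf{The instance.}
The items are divided into $R$ {\em regions}, indexed by $\ZZ_R$. A region consists of $g$ disjoint {\em ladders} and $6gs$ further items, called {\em connectors}. A ladder is a sequence of $2s$ items, ordered from bottom to top. In total, there are $N=8gsR=256usR\le64kR$ items. There are also $N$ agents. Half of them are forward (direction $+1$) and half are backward (direction $-1$).

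Let $\ell=Rs$. We associate each index $j\in\{0,\ldots,\ell-1\}=\ZZ_\ell$ with the region $\lfloor j/s\rfloor$. Each agent $a$ has its own blocks $(B_{a,j})_{j\in\ZZ_\ell}$. The block $B_{a,j}$ consists of $r$ entire ladders and $2sr$ connectors from the region of $j$. For each agent and each region independently, we choose the $s$ blocks uniformly at random, subject to being disjoint. This is possible because $g\ge4k/s\ge4sr$.

\begin{myclaim}\label{claim:random}
If $C_0$ is large enough, the blocks can be chosen so that the following hold for every region $i$.
\begin{enumerate}[label={\rm(P\arabic*)},leftmargin=*]
\item For every set $X$ of $u$ connectors of region $i$, fewer than $us$ agents have a block in region $i$ that is disjoint from $X$.
\item Let $\sigma\in\{+1,-1\}$. For each index $j$ of region $i$, let $X_j$ be a set of at least $g/2$ ladders from the region of $j+\sigma$. Then fewer than $us$ agents $a$ have an index $j$ of region $i$ such that $B_{a,j+\sigma}$ contains no ladder of $X_j$.
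\end{enumerate}
\end{myclaim}
\begin{proof}
Each single block is uniformly distributed. So, for fixed $X$, a given agent is counted in (P1) with probability at most $s(1-1/(192s))^{2sr}\le se^{-r/96}$. For fixed $\sigma$ and $(X_j)$, it is counted in (P2) with probability at most $s2^{-r}\le se^{-r/96}$. The two properties involve at most $R2^{6gs}+2R2^{gs}\le2R\cdot2^{192us}$ choices in total. The agents are independent, and $R^2s\le d^2$. Hence, some property is violated with probability at most
\[
2R\cdot2^{192us}\binom{N}{us}\big(se^{-r/96}\big)^{us}\le\big(2^{203}d^2e^{-r/96}\big)^{us},
\]
which is less than $1$ for large $C_0$.\qed
\end{proof}

Fix such blocks. To ensure that a full assignment exists, fix a bijection from the agents to the items. If the item of $a$ is in none of its blocks, add it to a block of $a$ in the same region; if it belongs to a ladder, add the entire ladder. Enlarging blocks preserves (P1) and (P2). Let $I_a$ be the union of the blocks of $a$. Then $|I_a|\le Rs\cdot4sr+2s\le d$.

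Inside each block, fix an order in which all connectors are preferred to all ladder items, and higher items of a ladder are preferred to lower ones. Each agent ranks its blocks according to its direction, as in Section~\ref{sec:properties}.

\smallskip
\noindent\textbf{Moves that fail in the same layer.}
Let $p$ be a full assignment; every item then has a holder. A {\em link of type $(\sigma,j)$} is a pair $(t,L)$ of a connector and a ladder such that the holder $a$ of $t$ has direction $\sigma$, $t\in B_{a,j}$, and $L\subseteq B_{a,j+\sigma}$. A move of $a$ from $t$ into $L$ fails only in layer $j$ if $\sigma=+1$, and only in layer $j-1$ if $\sigma=-1$. Links are {\em disjoint} if their connectors are distinct and their ladders are distinct. A region is {\em $\sigma$-rich} if at least $2gs$ of its connectors have holders of direction $\sigma$.

\begin{myclaim}\label{claim:links}
If region $i$ is $\sigma$-rich, then for some index $j$ of region $i$ there are $g/2$ disjoint links of type $(\sigma,j)$.
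\end{myclaim}
\begin{proof}
Suppose not. For each index $j$ of region $i$, take a maximal family of disjoint links of type $(\sigma,j)$. Let $X_j$ be the set of ladders in the region of $j+\sigma$ that this family does not use, so $|X_j|\ge g/2$. Together, the families use at most $gs/2$ connectors. Hence at least $3gs/2\ge us$ unused connectors of region $i$ have holders of direction $\sigma$. If such a connector lies in the block $B_{a,j}$ of its holder $a$, then by maximality $B_{a,j+\sigma}$ contains no ladder of $X_j$. This contradicts (P2).\qed
\end{proof}

\begin{myclaim}\label{claim:sides}
There are $16u$ disjoint links, divided into two sides $V_0$ and $V_1$ of size $8u$, and a layer $j^*$, such that:
\begin{enumerate}
\item for each of these links $(t,L)$, the moves of the holder of $t$ into $L$ fail only in layer $j^*$;
\item for each $\beta\in\{0,1\}$, the ladders of $V_\beta$ and the connectors of $V_{1-\beta}$ all lie in one region.
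\end{enumerate}
\end{myclaim}
\begin{proof}
Each region has $6gs$ connectors, so it is rich for at least one direction. Of the $4gsR$ agents of either direction, at most $2gsR$ hold ladder items, so each direction has a rich region. Start at a $(+1)$-rich region and take at least one step forward in $\ZZ_R$, stopping at the first $(-1)$-rich region. This yields a $(+1)$-rich region $i$ such that region $i+1$ is $(-1)$-rich.

By Claim~\ref{claim:links}, there are $g/2=16u$ disjoint links of type $(+1,j)$ for an index $j$ of region $i$, and $16u$ disjoint links of type $(-1,j')$ for an index $j'$ of region $i+1$. If $j+1$ belongs to region $i$, or $j'-1$ belongs to region $i+1$, then one of the two families lies within a single region, and we split it into two equal sides. Otherwise, the two regions are distinct, $j$ is the last index of region $i$, and $j'=j+1$. We then take $8u$ links of the first family as $V_0$, $8u$ links of the second as $V_1$, and $j^*=j$.\qed
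\end{proof}

\noindent\textbf{The exchange.}
Define a directed graph $H$ on $V_0\cup V_1$. It has an arc from $(t,L)$ to a link $(t',L')$ on the other side if some holder of an item in the upper half of $L$ has $t'$ and $L$ in the same block. Such a holder prefers $t'$ to its own item in every layer.

For any $u$ links on one side and any $u$ links on the other, $H$ has an arc from the first set to the second. Indeed, the upper halves of the ladders of the first set have $us$ holders. Let $X$ be the set of connectors of the second set. By (P1) and Claim~\ref{claim:sides}, for one of these holders all its blocks in the region of $X$ meet $X$, including the block that contains its own ladder.

We use the depth-first search argument of Ben-Eliezer et al.~\cite{BKS} to find a long cycle. Run depth-first search on $H$, restarting when necessary, and stop as soon as $u$ vertices of one side, say $V_0$, are finished. No arc leads from a finished vertex to an undiscovered one. So fewer than $u$ vertices of $V_1$ are undiscovered, and fewer than $u$ are finished. The stack is a directed path that alternates between the sides and contains more than $6u$ vertices of $V_1$. Thus, it has more than $12u$ vertices. Its last $2u$ vertices include $u$ vertices of $V_0$, and its first $2u$ vertices include $u$ vertices of $V_1$. An arc from the former to the latter closes a cycle of length $\nu$, where $8u\le\nu\le16u$.

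Replace each link $(t,L)$ on this cycle by a sequence of items. The sequence starts with $t$, continues with any subset of the lower half of $L$ in ascending order, and ends with the item in the upper half of $L$ whose holder witnesses the outgoing arc. We obtain a cyclic sequence of distinct items. Let the holder of each of them receive the next one. Moves out of connectors fail only in layer $j^*$, and the other moves never fail. By choosing the subsets, we can obtain every length between $2\nu$ and $(s+2)\nu$. Since $2\nu\le32u\le8k/s\le k$ and $(s+2)\nu\ge8us\ge k$, we can obtain a $k$-exchange.\qed
\end{proof}

\begin{theorem}\label{thm:ordered}
For all $2\le k\le n/64$ and $2\le d\le n$,
\[
\rord(n,d,k)=\OO\Big(\frac{\log d}{d}+\sqrt{\frac{k\log d}{nd}}\Big).
\]
\end{theorem}
\begin{proof}
Let $r=\lceil C_0\ln d\rceil$. If $d<384r$, then $\rord\le1=\OO(r/d)$. If $d\ge384r$ and $k<64r$, then $\rord=\OO(r/d)$ by Lemma~\ref{lem:circle}. In the remaining case, set
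\[
R=\min\Big\{\Big\lfloor\frac n{64k}\Big\rfloor,\Big\lfloor\frac d{384r}\Big\rfloor\Big\},
\qquad
s=\bigg\lfloor\sqrt{\frac{\min\{k,\,d/(6R)\}}{r}}\bigg\rfloor.
\]
Then $R\ge1$ and $s\ge8$, and Lemma~\ref{lem:construction} yields an instance with at most $n$ agents. Hence $\rord\le1/(Rs)$.

If $R=\lfloor d/(384r)\rfloor$, this is $\OO(r/d)$. Otherwise $R\ge n/(128k)$, and since $d\le n$ we have $d/(6R)\le22k$. Thus $s=\Omega(\sqrt{d/(Rr)})$, and $Rs=\Omega(\sqrt{Rd/r})=\Omega(\sqrt{nd/(kr)})$.\qed
\end{proof}

Together with Corollary~\ref{cor:lower}, this gives the square-root law.

\begin{corollary}
For all $2\le k\le n/64$ and $2\le d\le n$, the ratio of $\rord(n,d,k)$ to $1/d+\sqrt{k/(nd)}$ is $\Omega(1/\log d)$ and $\OO(\log d)$.
\end{corollary}

\section{Non-Existence of Optimal Assignments}
\label{sec:unordered}

In this section, we show that Corollary~\ref{cor:lower} does not extend to $(k,\alpha)$-optimality, where a group may adapt its cycle to the layer.

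\begin{theorem}\label{thm:unordered}
For all $d\le n$ and $2\le k\le d/2$, we have $\ropt(n,d,k)=\OO(\log^3d/d)$.
\end{theorem}
\begin{proof}
Let $s=\lceil\log_2d\rceil$ and $z=\lfloor d/(4s)\rfloor$. We may assume that $d$ is large enough that $z\ge12s$. By Lemma~\ref{lem:circle}, we may also assume that $k>4s$.

There are $d$ agents and $d$ items, and all lists are complete. The items form two {\em wheels} $T_1,T_2$ of $sz$ items each, and a {\em ladder} $L$ containing the remaining items, so $|L|\ge d/2$. Each wheel is colored by $\ZZ_s$, with $z$ items of each color. For each agent and each wheel, order each color class uniformly at random, independently. Interleave these orders into a cyclic order of the wheel in which the colors appear as $0,1,\ldots,s-1,0,1,\ldots$. For a wheel item $x$ of color $c$, let $N_a(x)$ be the set of the first $6s$ items of color $c+1$ after $x$ in the cyclic order of $a$. This is a uniformly random $6s$-subset of that color class, and its items are at most $6s^2$ steps after $x$.

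\begin{myclaim}\label{claim:wheel}
The cyclic orders can be chosen so that the following holds for every full assignment and each wheel. The directed graph on the wheel in which each item $x$ points to $N_a(x)$, where $a$ is the holder of $x$, has a cycle of length $s$ or $2s$.
\end{myclaim}
\begin{proof}
Consider a set $X$ of $i\ge1$ items of the same wheel and color, distinct agents $(a_x)_{x\in X}$, and a set $Y$ of $\lfloor\min\{2i,z/2\}\rfloor$ items of the next color in that wheel. There are at most $d^{4i}$ such choices. For each of them, all the sets $N_{a_x}(x)$ lie in $Y$ with probability at most $2^{-6si}\le d^{-6i}$. Since $\sum_{i\ge1}d^{-2i}<1$, we can fix cyclic orders for which this never happens.

Then, for every full assignment, each nonempty set $X$ within a color class has more than $\min\{2|X|,z/2\}$ out-neighbors. As $2^s\ge d$, each item of color $0$ reaches more than $z/2$ items of color $0$ by walks of length exactly $s$. This accounts for more than $\binom z2$ ordered pairs, so some item reaches itself, or two items reach each other. We get a closed walk of length at most $2s$. It contains a cycle, whose length is divisible by $s$ because of the colors.\qed
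\end{proof}

We now define the layers. Each agent chooses a starting item in each wheel, and one of the two {\em arrangements}
\[
T_1>L>T_2\qquad\text{and}\qquad T_2>L>T_1.
\]
It ranks each wheel by reading its cyclic order from the starting item, later items being better. All the agents rank $L$ in the same fixed order. There is one layer for each combination of choices of all the agents. Hence, in a uniformly random layer, all choices are independent and uniform.

Let $p$ be a full assignment, and let $S_1\subseteq T_1$ and $S_2\subseteq T_2$ be cycles given by Claim~\ref{claim:wheel}. Choose $L'\subseteq L$ of size $k-|S_1|-|S_2|\ge1$, and let $K$ be the set of the $k$ holders of $S_1\cup S_2\cup L'$. Call a layer {\em typical} if, for both $i=1,2$, every holder of an item of $S_i$ prefers the next item of $S_i$ to its own, and both arrangements occur among these holders. A move along $S_i$ fails for at most $6s^2$ of the $sz$ starting items. So the fraction of layers that are not typical is at most
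\[
4s\cdot\frac{6s}{z}+2\cdot2^{1-s}=\OO\Big(\frac{\log^3d}{d}\Big).
\]

It remains to show that $K$ admits a trading cycle in every typical layer. By symmetry, assume that the holder of the best item of $L'$ has the arrangement $T_1>L>T_2$. Choose $x_1\in S_1$ whose holder has $T_2>L>T_1$, and $x_2\in S_2$ whose holder has $T_1>L>T_2$. List $L'$ from worst to best, then $S_1$ in its cyclic order ending with $x_1$, and then $S_2$ in its cyclic order ending with $x_2$. The holder of each listed item prefers the next one, and the holder of $x_2$ prefers the first one. This is a trading cycle with agent set $K$.\qed
\end{proof}

The third notion studied in~\cite{SZ2}, $(k,\alpha)$-subset optimality, implies $(k,\alpha)$-optimality. So the same upper bound holds for it, for the same range of $k$.

\section{Conclusion and Future Research}

We studied which levels of optimality can be guaranteed in multi-layered assignment problems, when acceptability does not depend on the layer and all the agents are served. For ordered optimality and $2\le k\le n/64$, the best fraction of layers is $1/d+\sqrt{k/(nd)}$ up to factors logarithmic in $d$, and an auction attains it in polynomial time. For upper-bounded optimality it is exactly $1/d$, and for optimality with $2\le k\le d/2$ it is $1/d$ up to a polylogarithmic factor. The following questions remain open.
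\begin{enumerate}
\item What are the correct logarithmic factors, and how does $\rord$ behave as $k$ approaches $n$?
\item The auction receives $\alpha$ as part of its input. Can one compute in polynomial time a single assignment that satisfies Theorem~\ref{thm:main} for all values of $\alpha$?
\item What is $\ropt(n,d,k)$ when the lists are short and $k$ is much larger than $d$?
\end{enumerate}

\smallskip
\noindent\textbf{Additional Directions for Future Research.}
Our bounds concern the worst case over all preferences. It would be interesting to know how well the largest feasible $\alpha$ of a given instance can be approximated in polynomial time. We also assumed that the agents report their lists truthfully, and we do not know which guarantees a strategyproof mechanism can give.

\begin{thebibliography}{11}

\bibitem{AS}
Abdulkadiro\u{g}lu, A., S\"onmez, T.: Random serial dictatorship and the core from random endowments in house allocation problems. Econometrica \textbf{66}(3), 689--701 (1998)

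\bibitem{AHR}
Aziz, H., de Haan, R., Rastegari, B.: Pareto optimal allocation under uncertain preferences. In: Proceedings of IJCAI (2017). arXiv:1609.02795

\bibitem{BKS}
Ben-Eliezer, I., Krivelevich, M., Sudakov, B.: The size Ramsey number of a directed path. Journal of Combinatorial Theory, Series B \textbf{102}(3), 743--755 (2012)

\bibitem{Ber}
Bertsekas, D.P.: The auction algorithm: A distributed relaxation method for the assignment problem. Annals of Operations Research \textbf{14}, 105--123 (1988)

\bibitem{CNS}
Chen, J., Niedermeier, R., Skowron, P.: Stable marriage with multi-modal preferences. In: Proceedings of ACM EC (2018). arXiv:1801.02693

\bibitem{DGS}
Demange, G., Gale, D., Sotomayor, M.: Multi-item auctions. Journal of Political Economy \textbf{94}(4), 863--872 (1986)

\bibitem{Gre}
Greenberg, J.: Consistent majority rules over compact sets of alternatives. Econometrica \textbf{47}(3), 627--636 (1979)

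\bibitem{HW}
Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. Discrete \& Computational Geometry \textbf{2}, 127--151 (1987)

\bibitem{Nak}
Nakamura, K.: The vetoers in a simple game with ordinal preferences. International Journal of Game Theory \textbf{8}(1), 55--61 (1979)

\bibitem{SZ1}
Steindl, B., Zehavi, M.: Parameterized analysis of assignment under multiple preferences. arXiv:2004.00655 (2020)

\bibitem{SZ2}
Steindl, B., Zehavi, M.: Verification of multi-layered assignment problems. arXiv:2105.10434 (2021)

\end{thebibliography}
\end{document}
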